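\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ARA}{\mathrm{ARA}}

\title{Existence and Uniqueness for the Forward Backward System\\ of Utility Maximization with Unbounded Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the fully coupled forward backward system of utility maximization on the real line, with a bounded liability, in a market driven by a Brownian motion and a Poisson random measure. We assume that some equivalent martingale measure has bounded conditional entropy, and that the averages of the absolute risk aversion over intervals of some fixed length are bounded away from zero. Then the system has exactly one solution with bounded backward component, and this solution gives the optimal wealth. Large jumps need only be integrable, provided that the first order equation is written as a maximum condition. The bound on the backward component is uniform in the initial capital and over markets with a given entropy bound, and the condition on risk aversion is necessary for this.
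\end{abstract}

\section{Introduction}

Expected utility maximization in continuous time goes back to Merton \cite{M}, who treated Markovian models by dynamic programming. Convex duality later gave the existence of optimal strategies in semimartingale markets. We refer to \cite{KS} for utilities on the half line, to \cite{S}, \cite{OZ} for utilities on the real line, and to \cite{BF}, \cite{BC} for prices which are not locally bounded. These results do not describe the strategy by equations. For exponential utility, such a description is given by a backward stochastic differential equation; see \cite{HIM} and, for models with jumps, \cite{Be}, \cite{Mo}, \cite{BBK}.

For a general utility $U$, Horst, Hu, Imkeller, R\'eveillac and Zhang \cite{HHIRZ} replaced the backward equation by a fully coupled forward backward system. Their approach was carried over to continuous semimartingales in \cite{ST}. Santacroce, Siri and Trivellato \cite{SST} extended it to one asset driven by a Brownian motion and a simple Poisson process, assuming that the absolute risk aversion $\ARA=-U''/U'$ is bounded away from zero. The two main theorems of \cite{SST} are conditional. The first produces a solution of the system from an optimal strategy. It requires the marginal utility at the optimum to be square integrable and the perturbed strategies to have integrable utility. The second produces an optimal strategy from a solution with several integrability and martingale properties. Neither asserts that the strategy or the solution exists.

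The closest solvability results we know of are Brownian. Fromm and Imkeller \cite{FI} prove existence and uniqueness for Markovian Lipschitz data, when $-U'''/U''$ is Lipschitz, nondecreasing, bounded and bounded away from zero. They also let the liability depend on terminal wealth, which we do not. Nguyen and Stadje \cite{NS} study a model with price impact and, under growth conditions, obtain a solution by first constructing an optimizer. We follow the same order.

In this paper we solve the system with jumps. We allow several assets, random coefficients, degenerate volatility, infinite activity and unbounded jumps with a first moment. The liability is bounded. The market is assumed to have an equivalent local martingale measure with bounded conditional entropy. The utility is of class $C^3$, with $U'>0>U''$, and satisfies
\begin{equation}\label{avg}
\inf_{r\in\R}\int_r^{r+\ell}\ARA(a)\,da>0\qquad\text{for some }\ell>0 .
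\end{equation}
We impose no upper bound on $\ARA$ and no bound on $U'''$. The results are the following.
\begin{enumerate}
\item The system has exactly one solution with bounded backward component $Y$, and its forward component is the optimal wealth (Theorems \ref{existence} and \ref{converse}). The strategy is determined by a maximum condition. For bounded jumps this is equivalent to the first order equation of \cite{SST}. For unbounded jumps that equation can fail (Remark \ref{merton}).
\item In the model of \cite{SST}, with $\sigma^{-1}$ bounded as in their verification theorem, their lower bound on $\ARA$ is therefore enough by itself. Their system has a unique solution with $Y$ bounded, and it gives the unique optimal strategy in their class $\HH^2$. Their pure jump system is also uniquely solvable, for every bounded liability (Corollary \ref{simple}).
\item The bound on $Y$ depends only on $U$, the entropy bound and the size of the liability. Solvability with such a bound forces \eqref{avg} (Theorem \ref{necessity}).
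\end{enumerate}

The definition of $Y$ through the marginal utility comes from \cite{HHIRZ}, and the driver with jumps from \cite{SST}. Our market assumption is the reverse H\"older condition $R_{L\log L}$ used for exponential utility in \cite{DGRSSS}. The idea of passing an estimate from one martingale measure to the optimizer appears there and in \cite{KW}. The existence of an optimizer is obtained in a standard way from \cite{DS}, and it is known that unbounded jumps lead to corner solutions (see \cite{BF}, \cite{BC}). The work here lies in the bound on $Y$, the pointwise maximum condition, uniqueness, and the necessity of \eqref{avg}. To avoid integrability hypotheses, we perturb the optimizer only along segments which end at a position of finite expected utility.

Section 2 contains the model, the system and three preliminary propositions. Existence and uniqueness are proved in Section 3. Section 4 treats nondegenerate and pure jump models, and Section 5 the sharpness of the assumptions. A localization lemma is proved in the Appendix.

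\section{Model settings and preliminary results}

Fix $T\in(0,\infty)$. Let $W$ be a $d_0$-dimensional Brownian motion on $(\Omega,\F_T,\PP)$. Let $N$ be an independent Poisson random measure on $[0,T]\times E$ with intensity $dt\,\nu(du)$, where $E$ is a Polish space and $\nu$ is $\sigma$-finite. We put $n=N-dt\,\nu$ and use the completed natural filtration $(\F_t)$. As in \cite{JS}, integrals with respect to processes and to random measures are denoted by $\cdot$ and $*$. Every local martingale has the form $M_0+\beta\cdot W+\gamma*n$. We write $\E_\tau$ for $\E[\,\cdot\,|\F_\tau]$, and ``a.e.'' refers to $d\PP\otimes dt$.

The market consists of a bank account with zero interest rate and $d$ assets with prices $S^i=S^i_0\mathcal E(R^i)$, where
\begin{equation}\label{price}
dR_t=\mu_t\,dt+\sigma_t\,dW_t+\int_E\eta_t(u)\,n(dt,du).
\end{equation}
The coefficients are predictable, $\eta^i>-1$, and
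\[
\int_0^T\Big(|\mu_t|+|\sigma_t|^2+\int_E|\eta_t|^2\wedge|\eta_t|\,d\nu\Big)dt<\infty\quad\text{a.s.}
\]
A strategy is a predictable $R$-integrable row vector $\pi$ of invested amounts. Its wealth is $X^\pi=x+\pi\cdot R$, where $x\in\R$. The liability $H$ is $\F_T$-measurable, with $|H|\le h$ for a constant $h$. A utility is a function $U\in C^3(\R)$ with $U'>0$ and $U''<0$. Its negative part $U^-=\max(-U,0)$ is convex and nonincreasing.

Each statement below says which of the following conditions it uses.
\begin{description}
\item[(A)] There are $k>0$ and $c\ge1$ such that $U'(r+y)\le c\,e^{-ky}U'(r)$ for all $r\in\R$, $y\ge0$.
\item[(B)] There is $c_0>0$ such that $rU'(r)\le c_0$ and $U^-(r)\le c_0(1+U'(r))$ for all $r\in\R$.
\item[(M)] There are a constant $\kappa$ and a probability $\Q\sim\PP$, with density process $L$, such that $R$ is a $\Q$-local martingale and $\E^\Q_\tau[\log(L_T/L_\tau)]\le\kappa$ for all stopping times $\tau\le T$.
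\end{description}
Since $\ARA=-(\log U')'$, condition (A) is equivalent to \eqref{avg}. Hypothesis (H1) of \cite{SST}, namely $\ARA\ge k$, is the case $c=1$. Under (A) the utility is bounded above, and we normalize $U(+\infty)=0$. Integrating (A) then gives
\begin{equation}\label{Aint}
|U(r+y)|\le c\,e^{-ky}|U(r)|\quad(y\ge0),\qquad |U(r)|\le\frac ck\,U'(r).
\end{equation}
In particular (A) implies (B). Under (B), with $c_1=c_0+|U(0)|$,
\begin{equation}\label{Bineq}
U'(w)(v-w)\ge-U^-(v)-c_1,\qquad v,w\in\R .
\end{equation}
Indeed, for $w\le0$ the left side is at least $U(v)-U(w)\ge U(v)-U(0)$. For $w>0$ it is at least $-U'(0)v^--c_0$, and concavity gives $U'(0)v^-\le U^-(v)+|U(0)|$.

Under (M), the inequality $ab\le a\log a-a+e^b$ yields
\begin{equation}\label{entropy}
\E^\Q_\tau[\zeta]\le\kappa+\log\E_\tau[e^\zeta]
\end{equation}
for every random variable $\zeta$ with $\E_\tau[e^\zeta]<\infty$.

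Under (A) and (M) we consider the problem
\begin{equation}\label{problem}
\text{maximize }\ \E[U(X^\pi_T+H)]\ \text{ over }\ \Pi=\{\pi:\ \pi\cdot R\text{ is a $\Q$-supermartingale}\}.
\end{equation}
The class $\Pi$ is convex and contains all strategies whose wealth is bounded below. We shall see that the optimal wealth does not depend on the choice of $\Q$.

To write the system, define for $w\in\R$, $z\in\R^{d_0}$, $\psi\in L^2(\nu)\cap L^\infty(\nu)$ and $p\in\R^d$
\begin{align*}
\Phi_t(w,z,\psi;p)={}&U'(w)\,p\mu_t+\tfrac12U''(w)|z+p\sigma_t|^2\\
&+\int_E\big[U(w+\psi+p\eta_t)-U(w)-U'(w)(\psi+p\eta_t)\big]d\nu,\\
f_t(w,z,\psi;p)={}&p\mu_t+\frac12\frac{U'''(w)}{U''(w)}|z+p\sigma_t|^2
+\int_E\Big[\frac{U'(w+\psi+p\eta_t)-U'(w)}{U''(w)}-\psi-p\eta_t\Big]d\nu .
\end{align*}
The function $\Phi$ is concave in $p$, with values in $[-\infty,\infty)$. The forward backward system is
\begin{align}
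X_t&=x+\int_0^t\pi_s\,dR_s,\label{X}\\
Y_t&=H+\int_t^Tf_s(X_{s-}+Y_{s-},Z_s,\Psi_s;\pi_s)\,ds-\int_t^TZ_s\,dW_s-\int_t^T\!\!\int_E\Psi_s\,n(ds,du),\label{Y}\\
\pi_t&\in\operatorname*{arg\,max}_{p\in\R^d}\ \Phi_t(X_{t-}+Y_{t-},Z_t,\Psi_t;p)\quad\text{a.e.}\label{max}
\end{align}
In \eqref{Y} it is understood that the $\nu$-integral in $f$ converges absolutely a.e., that $\int_0^T|f_s|ds<\infty$, and that $Z\cdot W$ and $\Psi*n$ are local martingales. We call $(X,Y,Z,\Psi,\pi)$ a \emph{bounded solution} if it satisfies \eqref{X}--\eqref{max} and $Y$ is bounded. Whenever a bounded $Y$ satisfies \eqref{Y}, its jumps are the values of $\Psi$ at the atoms of $N$. We may then take $|\Psi|\le2\|Y\|_\infty$, and $\Psi_t\in L^2(\nu)$ a.e.

Throughout we use the notation
\[
P=X+Y,\qquad\alpha=U'(P),\qquad\beta=U''(P_-)(Z+\pi\sigma),\qquad\gamma=U'(P_-+\Psi+\pi\eta)-U'(P_-).
\]
The first proposition is the It\^o computation of \cite{HHIRZ} and \cite{SST}, localized so as to cover our setting.

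\begin{proposition}\label{ito}
Let $X=x+\pi\cdot R$, and let $Y$ be bounded, adapted and c\`adl\`ag, with $Y_T=H$. Then \eqref{Y} holds for some $(Z,\Psi)$ if and only if $\alpha$ is a local martingale. In that case $\alpha=\alpha_0+\beta\cdot W+\gamma*n$.
\end{proposition}

\begin{proof}
Suppose that $\alpha$ is a local martingale. Then $Y=(U')^{-1}(\alpha)-X$ is a bounded, hence special, semimartingale. Neither $R$ nor any local martingale jumps at a predictable time. So
\begin{equation}\label{Ydec}
Y=Y_0-A+Z\cdot W+\Psi*n,
\end{equation}
with $A$ continuous and of finite variation. If instead \eqref{Y} holds, then \eqref{Ydec} holds with $A=\int f\,dt$.

In both cases It\^o's formula shows that $\Theta=\alpha+U''(P_-)\cdot A$ satisfies the assumptions of Lemma \ref{drift}, with $\Gamma_m=\{|\pi|\le m\}$ and
\[
a=U''(P_-)\pi\mu+\tfrac12U'''(P_-)|Z+\pi\sigma|^2,\qquad r=\gamma-U''(P_-)(\Psi+\pi\eta).
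\]
Its drift is $U''(P_-)f$. If $\alpha$ is a local martingale, part (i) of the lemma gives $A=\int f\,dt$, with the required integrability. Conversely, if $A=\int f\,dt$, the positive process $\alpha$ has drift zero. It is special by part (ii), and so a local martingale by part (i). The formulas for $\beta$ and $\gamma$ are read from the continuous martingale part and the jumps of $\alpha$.
\end{proof}

In the situation of Proposition \ref{ito}, when \eqref{Y} holds, put
\[
\Lambda_t(p)=\alpha_{t-}\,p\mu_t+p\sigma_t\beta_t^\top+\int_Ep\eta_t\,\gamma_t\,d\nu .
\]
For any process $V=V_0+\theta\cdot R$, integration by parts gives
\begin{equation}\label{product}
d(\alpha V)=V_-\,d\alpha+\alpha_-\theta\,dR+\theta\sigma\beta^\top dt+\int_E\theta\eta\,\gamma\,N(dt,du).
\end{equation}
Thus Lemma \ref{drift} applies to $\alpha V$, with $\Gamma_m=\{|\theta|\le m\}$ and drift $\Lambda(\theta)$.

Large jumps restrict the positions that the investor can afford. Set
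\[
B_t=\{u:|\eta_t(u)|>1\},\qquad J_t(a,p)=\int_{B_t}U^-(a+p\eta_t)\,d\nu,
\]
\[
\CC_t=\{p\in\R^d:\ J_t(a,p)<\infty\text{ for some }a\in\R\}.
\]
We have $\int_0^T\nu(B_t)\,dt<\infty$, so $0\in\CC_t$ a.e. By convexity of $U^-$, for all $a,b\in\R$ and $\lambda\in(0,1)$,
\begin{equation}\label{shrink}
J_t(b,\lambda p)\le\lambda J_t(a,p)+(1-\lambda)\,U^-\Big(\frac{b-\lambda a}{1-\lambda}\Big)\nu(B_t).
\end{equation}
So a position which is affordable at one level of wealth becomes affordable at all levels after an arbitrarily small reduction.

\begin{proposition}\label{pointwise}
Assume (B), and let \eqref{X} and \eqref{Y} hold with $Y$ bounded. Then, a.e., we have $\pi_t\in\CC_t$, and the integrand in $\Lambda_t(p-\pi_t)$ has $\nu$-integrable negative part for every $p\in\CC_t$. Moreover, \eqref{max} is equivalent to
\begin{equation}\label{VI}
\Lambda_t(p-\pi_t)\le0\quad\text{for all }p\in\CC_t,\quad\text{a.e.}
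\end{equation}
\end{proposition}

\begin{proof}
Fix $(\omega,t)$ outside a null set and drop it from the notation. Put $w=P_-+\Psi+\pi\eta$, a function on $E$. Outside $B$, the functions $\Psi$ and $\eta$ are bounded and square integrable, so the integrals in $\Phi$ and $\Lambda$ converge there for every $p$. On $B$, the function $1+|\eta|$ is integrable. Hence $\Phi(p)>-\infty$ if and only if $\int_BU^-(P_-+\Psi+p\eta)\,d\nu<\infty$, and this implies $p\in\CC$.

The convergence of the integral in $f$ gives $\int_BU'(w)\,d\nu<\infty$. By (B), $\Phi(\pi)>-\infty$, and so $\pi\in\CC$. If $J(a,p)<\infty$, then \eqref{Bineq} with $v=a+p\eta$ gives
\[
U'(w)(p-\pi)\eta\ge-U^-(a+p\eta)-c_1+U'(w)(P_-+\Psi-a).
\]
The right side is integrable on $B$, which proves the assertion on negative parts.

If $\Phi(p)>-\infty$, monotone convergence shows that $\Lambda(p-\pi)$ is the right derivative at $0$ of the concave function $\epsilon\mapsto\Phi(\pi+\epsilon(p-\pi))$. So $\pi$ is a maximizer if and only if $\Lambda(p-\pi)\le0$ for all such $p$. In particular \eqref{VI} implies \eqref{max}.

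Conversely, let $\pi$ be a maximizer and $p\in\CC$. Since $\Phi(0)>-\infty$, the number $\Lambda(-\pi)$ is finite. By \eqref{shrink}, $\Phi(\lambda p)>-\infty$ for $\lambda\in(0,1)$. Therefore
\[
\lambda\Lambda(p-\pi)+(1-\lambda)\Lambda(-\pi)=\Lambda(\lambda p-\pi)\le0,
\]
and we let $\lambda\uparrow1$.
\end{proof}

The last preliminary result says that trading is worth at most a fixed amount of cash.

\begin{proposition}\label{CE}
Assume (A) and (M), and put $C_0=h+(\kappa+\log(1+c))/k$. For every $\pi\in\Pi$, $t\in[0,T]$ and $\F_t$-measurable $\zeta$,
\[
\E_t\big[U(\zeta+X^\pi_T-X^\pi_t+H)\big]\le U(\zeta+C_0).
\]
\end{proposition}

\begin{proof}
Let $\xi=\zeta+X_T^\pi-X_t^\pi+H$. On the set where $\E_t[U(\xi)]>-\infty$, define $a$ by $U(a)=\E_t[U(\xi)]$. By \eqref{Aint},
\[
e^{k(a-\xi)}\le1+c\,|U(\xi)|/|U(a)|,
\]
so $\E_t[e^{k(a-\xi)}]\le1+c$. Now \eqref{entropy} and $\E^\Q_t[\xi]\le\zeta+h$ give $a\le\zeta+C_0$.
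\end{proof}

\section{Jump-diffusion model}

We now prove the two main theorems. The first constructs an optimal strategy and a bounded solution. The second shows that there is no other bounded solution.

\begin{theorem}\label{existence}
Assume (A) and (M). For every $x\in\R$, problem \eqref{problem} has an optimal strategy. For each optimal $\pi^*$ there are $Y,Z,\Psi$ such that $(X^{\pi^*},Y,Z,\Psi,\pi^*)$ solves \eqref{X}--\eqref{max} and
\[
|Y|\le C,
\]
where the constant $C$ depends only on $k$, $c$, $\kappa$ and $h$.
\end{theorem}

\begin{proof}
\emph{Step 1: an optimal strategy.} We use the following consequence of \cite[Theorem D]{DS}. Suppose that $R$ is a $\Q$-local martingale, that the processes $\pi^j\cdot R$ are bounded below by one $\Q$-integrable random variable, and that $(\pi^j\cdot R)_T$ converges a.s. Then there is a strategy $\pi$ such that $\pi\cdot R$ is a $\Q$-supermartingale and $(\pi\cdot R)_T\ge\lim_j(\pi^j\cdot R)_T$.

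The value of \eqref{problem} lies in $[U(x-h),0]$. Let $(\pi^j)$ be a maximizing sequence with finite expected utilities, and put $\xi_j=X^{\pi^j}_T+H$. By \eqref{Aint},
\[
e^{k\xi_j^-}\le1+c\,|U(\xi_j)|/|U(0)|,
\]
so $\sup_j\E[e^{k\xi_j^-}]<\infty$. By \eqref{entropy} and $\E^\Q[\xi_j]\le x+h$, the sequence $(\xi_j)$ is bounded in $L^1(\Q)$. Forward convex combinations are still maximizing, so by Koml\'os' theorem we may assume that $\xi_j$ converges a.s.\ to a finite limit $\xi_\infty$.

The variables $e^{k\xi_j^-/2}$ are bounded in $L^2(\PP)$, hence they converge in $L^1(\PP)$. Along a subsequence they are dominated by some $\Xi\in L^1(\PP)$. Let $\Xi^*=\sup_t\E_t[\Xi]\ge1$. By \eqref{entropy},
\[
X^{\pi^j}_t\ge-h-\E^\Q_t[\xi_j^-]\ge-h-\frac2k\,(\kappa+\log\Xi^*).
\]
Doob's maximal inequality gives $\E[\sqrt{\Xi^*}]<\infty$, so $\log\Xi^*\in L^1(\Q)$ by \eqref{entropy} again. We obtain $\pi^*\in\Pi$ with $X^{\pi^*}_T+H\ge\xi_\infty$. Since $U\le0$, Fatou's lemma shows that $\pi^*$ is optimal.

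\smallskip
\emph{Step 2: the backward equation and the bound on $Y$.} Let $\pi^*$ be any optimal strategy, $X=X^{\pi^*}$ and $\xi=X_T+H$. Fix $t$ and put $g=X_T-X_t$. For rational $r$ define
\[
\phi(r)=\operatorname*{ess\,sup}_{\pi\in\Pi}\ \E_t\big[U(X_t+r+X_T^\pi-X_t^\pi+H)\big].
\]
Almost surely $\phi$ is concave on the rationals. The choice $\pi=0$ and Proposition \ref{CE} give
\begin{equation}\label{sandwich}
U(X_t+r-h)\le\phi(r)\le U(X_t+r+C_0).
\end{equation}
Switching from $\pi^*$ to $\pi\in\Pi$ at time $t$, on a set in $\F_t$, gives a strategy in $\Pi$. Hence optimality implies $\phi(0)=\E_t[U(\xi)]$. Let $y$ be the right derivative of $\phi$ at $0$. It is finite, and $\phi(r)\le\phi(0)+yr$ for all rational $r$.

Let $b$ be an integer and $\epsilon\in(0,1]$ rational. Using $(1-\epsilon)\pi^*$ in the definition of $\phi(\epsilon b)$, we get
\[
\E_t\Big[\frac{U(\xi+\epsilon(b-g))-U(\xi)}{\epsilon}\Big]\le yb .
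\]
As $\epsilon\downarrow0$ the quotient increases to $U'(\xi)(b-g)$. At $\epsilon=1$ it is at least $U(X_t+b-h)$. Thus $U'(\xi)(b-g)$ is conditionally integrable, and
\[
\E_t[U'(\xi)(b-g)]\le yb\qquad\text{for all integers }b.
\]
The choices $b=0,1$ show that $U'(\xi)$ and $U'(\xi)g$ are conditionally integrable. Letting $b\to\pm\infty$ then gives $y=\E_t[U'(\xi)]$. For $t=0$ we obtain in particular
\begin{equation}\label{L1}
U'(\xi)\in L^1(\PP),\qquad U'(\xi)X_T\in L^1(\PP).
\end{equation}

Let $\alpha$ be the c\`adl\`ag martingale $\alpha_t=\E_t[U'(\xi)]>0$. By (A), $U'$ maps $\R$ onto $(0,\infty)$, so we may define $Y=(U')^{-1}(\alpha)-X$. Then $Y_T=H$. With $r=\lceil C_0+h+1\rceil$, \eqref{sandwich} and \eqref{Aint} give
\[
\frac1r\,U'(X_t+r-h)\le\frac{\phi(r)-\phi(0)}r\le U'(X_t+Y_t)\le\phi(0)-\phi(-1)\le\frac ck\,U'(X_t-1-h).
\]
By (A) it follows that
\[
-1-h-\frac1k\log^+\frac{c^2}k\le Y_t\le r-h+\frac1k\log(cr).
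\]
By right continuity this holds for all $t$ simultaneously. Proposition \ref{ito} now yields $Z$ and $\Psi$ satisfying \eqref{Y}. It remains to prove \eqref{VI}.

\smallskip
\emph{Step 3: the process $\alpha X$ is of class (D).} The function $\widetilde U(y)=\sup_r\,(U(r)-ry)$ is convex and bounded below by $U(0)$. Since $\widetilde U(\alpha)=U(P)-\alpha P$, \eqref{Aint} gives
\[
|\alpha X+\widetilde U(\alpha)|=|U(P)-\alpha Y|\le(c/k+C)\,\alpha .
\]
By \eqref{L1}, $\widetilde U(\alpha_T)$ is integrable. Jensen's inequality shows that $\widetilde U(\alpha)$ is of class (D), and therefore so is $\alpha X$. In particular $\alpha X$ is special. By \eqref{product} and Lemma \ref{drift}(i), the integral in $\Lambda(\pi^*)$ converges absolutely a.e., and along a localizing sequence $(\rho_j)$
\begin{equation}\label{K}
\E\int_0^{\rho_j}\Lambda_t(\pi_t^*)\,dt=\E[\alpha_{\rho_j}X_{\rho_j}]-\alpha_0x\ \longrightarrow\ K:=\E[\alpha_TX_T]-\alpha_0x .
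\end{equation}
By Proposition \ref{pointwise}, $\Lambda_t(p)=\Lambda_t(p-\pi^*_t)+\Lambda_t(\pi^*_t)$ is well defined in $(-\infty,\infty]$ for all $p\in\CC_t$, a.e.

\smallskip
\emph{Step 4: comparison with other positions.} We claim that every predictable $q$ with $q_t\in\CC_t$ a.e.\ satisfies
\begin{equation}\label{claim}
\E\int_0^T\Lambda_t(q_t)^+\,dt\le K .
\end{equation}
Fix $\lambda\in(0,1)$ and $m\in\mathbb N$, and let
\[
\theta=\lambda\,q\,\one_{\{|q|\le m,\ J(m,q)\le m,\ \Lambda(q)>0\}} .
\]
Since $\theta$ is bounded, $X^\theta$ is a $\Q$-local martingale. For $j>|x|+\alpha_0$, let $\tau_j$ be the first time at which $|X^\theta_t|+\alpha_t+\int_0^t\nu(B_s)ds\ge j$, capped at $T$. We reduce this localizing sequence so that $X^\theta$ stopped at $\tau_j$ is a $\Q$-martingale.

Let $\tau\le\tau_j$ be a stopping time. Then $\theta\one_{[0,\tau]}\in\Pi$. Distinguishing whether or not $N$ has an atom in $\{\tau\}\times B_\tau$, we get
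\[
U^-(X^\theta_\tau+H)\le U^-(-j-m-h)+\int_0^{\tau_j}\!\!\int_{B_s}U^-(-j-h+\theta_s\eta_s)\,N(ds,du).
\]
The right side has finite expectation by \eqref{shrink}. Consider the quotients
\[
\epsilon^{-1}\big(U(\xi+\epsilon(X^\theta_\tau-X_T))-U(\xi)\big),\qquad 0<\epsilon\le1 .
\]
They increase as $\epsilon\downarrow0$, they are integrable at $\epsilon=1$, and their expectations are nonpositive by optimality. By monotone convergence and \eqref{L1}, the variable $\alpha_TX_\tau^\theta$ is integrable. Hence so is $\alpha_\tau X_\tau^\theta$, and
\begin{equation}\label{foc}
\E[\alpha_\tau X^\theta_\tau]-\alpha_0x\le K .
\end{equation}
Since $\sup_{t\le\tau_j}|\alpha_tX_t^\theta|\le j^2+|\alpha_{\tau_j}X^\theta_{\tau_j}|$, the semimartingale $\alpha X^\theta$ is special. By Lemma \ref{drift}(i), $\alpha X^\theta-\int\Lambda(\theta)\,dt$ is a local martingale. As $\Lambda(\theta)\ge0$, localization in \eqref{foc} gives $\E\int_0^T\Lambda_t(\theta_t)\,dt\le K$. Letting $m\to\infty$ and $\lambda\uparrow1$ proves \eqref{claim}.

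\smallskip
\emph{Step 5: the maximum condition.} By Proposition \ref{pointwise} we may take $q=\pi^*$ in \eqref{claim}. Together with \eqref{K}, this shows that $\Lambda(\pi^*)$ is integrable and $\E\int_0^T\Lambda_t(\pi^*_t)\,dt=K$.

Discard a predictable null set. The set of $(\omega,t,p)$ such that $p\in\CC_t$ and $\Lambda_t(p)>\Lambda_t(\pi^*_t)$ is then measurable for the product of the predictable and Borel $\sigma$-fields. Suppose that \eqref{VI} fails. The measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV} give a predictable $q$ with $q_t\in\CC_t$ and $\Lambda_t(q_t)\ge\Lambda_t(\pi^*_t)$ a.e., the inequality being strict on a set of positive measure. This contradicts \eqref{claim}. So \eqref{VI} holds, and Proposition \ref{pointwise} gives \eqref{max}.
\end{proof}

Verification and uniqueness need neither (M) nor any martingale or integrability hypothesis on the bounded solution. We prove them under the weaker condition (B), because this is used in Section 5.

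\begin{theorem}\label{converse}
Assume (B), and let $(X,Y,Z,\Psi,\pi)$ be a bounded solution, with $|Y|\le C$.
\begin{enumerate}
\item[(i)] The process $\alpha=U'(X+Y)$ is a martingale, and $U^-(X+C)$ is of class (D).
\item[(ii)] Let $X'=x'+\theta\cdot R$, and suppose that $U^-(X'+a)$ is of class (D) for some $a\in\R$. Then $\alpha(X'-X)$ is a supermartingale, and
\begin{equation}\label{supergradient}
\E\big[U(X'_T+H)-U(X_T+H)\big]\le\alpha_0\,(x'-x).
\end{equation}
\item[(iii)] Every bounded solution with initial capital $x$ has the same $(X,Y,Z,\Psi)$.
\end{enumerate}
Consequently, under (A) and (M) the system has exactly one bounded solution, if strategies with the same wealth are identified. Its strategy is optimal for \eqref{problem}, and $X$ is the unique optimal wealth process.
\end{theorem}

\begin{proof}
By Proposition \ref{pointwise}, \eqref{VI} holds. The integrals in \eqref{VI} converge absolutely, because their negative parts are finite and $\Lambda_t(p-\pi_t)\le0$.

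(i) On $\{X\ge0\}$ we have $\alpha X\le XU'(X-C)\le c_2$, where $c_2=c_0+CU'(-C)$. So $-\alpha X\ge-c_2$ everywhere. The drift of $-\alpha X$ is $\Lambda(-\pi)$, which is nonpositive since $0\in\CC_t$. By Lemma \ref{drift}(ii), $-\alpha X$ is a supermartingale. Therefore $\E[\alpha_\tau X_\tau^-]\le c_2-\alpha_0x$ for all stopping times $\tau$.

For $j>0$, the inequality $\alpha_\tau>U'(-j-C)$ forces $X_\tau<-j$. Hence
\[
\E\big[\alpha_\tau\one_{\{\alpha_\tau>U'(-j-C)\}}\big]\le\frac{c_2-\alpha_0x}{j}.
\]
So the local martingale $\alpha$ is of class (D), and it is a martingale. Finally, (B) gives
\[
U^-(X+C)\le U^-(P)\le c_0(1+\alpha).
\]

(ii) Consider the increasing process
\[
\int_0^\cdot\!\!\int_{B_s}U^-(X'_{s-}+a+\theta_s\eta_s)\,N(ds,du).
\]
It has finitely many jumps, and they are bounded by the class (D) process $U^-(X'+a)$. So it is locally integrable, and its compensator $\int J_s(X'_{s-}+a,\theta_s)\,ds$ is finite. Thus $\theta_t\in\CC_t$ a.e. By \eqref{VI}, the drift $\Lambda(\theta-\pi)$ of $\alpha(X'-X)$ is nonpositive. By \eqref{Bineq},
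\[
\alpha(X'-X)=U'(P)(X'+a-P)+\alpha(Y-a)\ge-U^-(X'+a)-c_1-(C+|a|)\,\alpha .
\]
The right side is of class (D), so Lemma \ref{drift}(ii) shows that $\alpha(X'-X)$ is a supermartingale. By concavity, $U(X'_T+H)-U(X_T+H)\le\alpha_T(X'_T-X_T)$, and \eqref{supergradient} follows.

(iii) Denote a second bounded solution by primes. By (i) and (ii), both $\alpha(X'-X)$ and $\alpha'(X-X')$ are supermartingales starting at zero. Adding them gives
\[
\E\big[\big(U'(X_T+H)-U'(X'_T+H)\big)(X'_T-X_T)\big]\le0 .
\]
Since $U'$ is strictly decreasing, $X'_T=X_T$. A supermartingale which starts and ends at zero vanishes, so $X'=X$. The martingales $\alpha$ and $\alpha'$ have the same terminal value, so $Y'=Y$. The canonical decomposition of $Y$ determines $Z$ and $\Psi$.

The last assertion follows from (iii) and Theorem \ref{existence}.
\end{proof}

\begin{remark}\label{merton}
If $\eta$ is bounded, then $\CC_t=\R^d$ and $\Lambda_t$ is a finite linear form. Condition \eqref{VI} becomes
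\begin{equation}\label{eqopt}
U'(P_-)\mu+U''(P_-)\,\sigma(Z+\pi\sigma)^\top+\int_E\big(U'(P_-+\Psi+\pi\eta)-U'(P_-)\big)\eta\,d\nu=0 .
\end{equation}
For one asset and a simple Poisson process, this is the optimality equation of \cite{SST}.

For unbounded jumps, \eqref{eqopt} cannot replace \eqref{max}. Let $U$ satisfy (A) and $H=0$. Take one asset with constants $\mu<0<\sigma$ and lognormal jumps, that is, $\eta(u)=e^u-1$ with $\nu$ the standard Gaussian law. By \eqref{Aint}, $U^-$ grows at least exponentially at $-\infty$, so $\CC_t=[0,\infty)$. The quintuple $(x,0,0,0,0)$ has $\Lambda_t(p)=U'(x)p\mu\le0$ on $\CC_t$. It is therefore the unique bounded solution, and it violates \eqref{eqopt}. Since \eqref{eqopt} implies \eqref{VI}, the system \eqref{X}, \eqref{Y}, \eqref{eqopt} has no solution with $Y$ bounded. A related corner solution for exponential utility is given in \cite[Appendix B]{BC}.
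\end{remark}

\section{Nondegenerate and pure jump models}

The admissible class of \cite{SST} is the space $\HH^2$ of predictable processes $\theta$ with $\E\int_0^T|\theta_t|^2dt<\infty$. We show that the optimal strategy belongs to it when the coefficients are bounded and the volatility is nondegenerate.

\begin{proposition}\label{H2}
Assume (A). Suppose that $\mu$, $\sigma$ and $\int_E|\eta|^2d\nu$ are bounded, and that $\sigma\sigma^\top$ is uniformly positive definite. Then (M) holds with a measure $\Q$ for which $\HH^2\subset\Pi$. The strategy $\pi^*$ of the bounded solution satisfies
\[
\E\Big[\exp\Big(\delta\int_0^T|\pi_t^*|^2dt\Big)\Big]<\infty\qquad\text{for some }\delta>0,
\]
and it is the unique optimal strategy in $\HH^2$. If $\ARA\ge k$, then also $Z\in\HH^2$.
\end{proposition}

\begin{proof}
The process $\vartheta=\mu^\top(\sigma\sigma^\top)^{-1}\sigma$ is bounded. So (M) holds with $L=\mathcal E(-\vartheta\cdot W)$ and $\kappa=T\|\vartheta\|_\infty^2/2$, and both $L_T$ and $1/L_T$ have all moments. For $\pi\in\HH^2$ we have $\sup_t|X^\pi_t|\in L^2(\PP)\subset L^1(\Q)$. Hence $X^\pi$ is a $\Q$-martingale, and $\HH^2\subset\Pi$.

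Let $X=X^{\pi^*}$ and let $\tau$ be a stopping time. By (A), $e^{k(P_\tau-P_T)^+}\le1+c\,\alpha_T/\alpha_\tau$. So \eqref{entropy} gives
\[
\E^\Q_\tau[(X_T-X_\tau)^-]\le C_1:=2C+(\kappa+\log(1+c))/k .
\]
Since $X$ is a $\Q$-supermartingale, it follows that $\E_\tau^\Q|X_\rho-X_\tau|\le2C_1$ for all stopping times $\rho\ge\tau$. Moreover $X$ is a $\Q$-local martingale, being a $\Q$-special stochastic integral of $R$.

Burkholder's inequality \cite[Theorem 3.1]{Bu} states that $\lambda\,\Q([M]_T>\lambda^2)\le3\,\E^\Q|M_T|$ for a $\Q$-martingale $M$ and $\lambda>0$. It passes to continuous time by approximation of $[M]$ along partitions. We apply it to the increments of $X$ after $\tau$, on sets in $\F_\tau$ and after localization. With $\lambda=12C_1$ this gives
\[
\Q\big([X]_T-[X]_\tau>\lambda^2\ \big|\ \F_\tau\big)\le\tfrac12 .
\]
The process $D=\int|\pi^*\sigma|^2dt$ is continuous, and its increments are at most those of $[X]$. Taking for $\tau$ its hitting times of the levels $2j\lambda^2$, we obtain $\Q(D_T\ge2j\lambda^2)\le2^{-j}$. So $D_T$ has an exponential moment under $\Q$, and under $\PP$ by the Cauchy--Schwarz inequality. Nondegeneracy of $\sigma$ gives the stated estimate. It also shows that the wealth determines the strategy, so $\pi^*$ is the unique optimizer in $\HH^2$.

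Finally let $\ARA\ge k$. Define a convex function $\varphi$ on $(0,\infty)$ by $\varphi(\alpha_0)=\varphi'(\alpha_0)=0$ and $\varphi''(U'(r))=U''(r)^{-2}$. Then
\[
\varphi(U'(r))=\int_{P_0}^r\frac{U'(a)-U'(r)}{|U''(a)|}\,da\le\frac{(r-P_0)^+}{k}+\frac{U'(r)}{k^2\alpha_0}.
\]
Here we used $|U''|\ge kU'$, and $U'(a)\ge\alpha_0e^{k(P_0-a)}$ for $a\le P_0$. In It\^o's formula for $\varphi(\alpha)$ the jump correction is nonnegative. Localization therefore gives
\[
\frac12\,\E\int_0^T|Z_t+\pi_t^*\sigma_t|^2dt\le\frac1k\,\E\Big[\sup_t|P_t-P_0|\Big]+\frac1{k^2}<\infty,
\]
and $Z\in\HH^2$.
\end{proof}

Now let $d=d_0=1$ and let $E$ be a single point, so that $N$ is a Poisson process with intensity $\nu>0$. With bounded $\mu,\sigma,\eta$ this is the model of \cite{SST}. If $\sigma\ne0$, the left side of \eqref{eqopt} decreases strictly from $+\infty$ to $-\infty$ as a function of $\pi$. Its zero is their function $G(X_-,Y_-,Z,\Psi,\eta,\mu,\sigma)$, and inserting $\pi=G$ in \eqref{X} and \eqref{Y} gives the system of \cite[Theorem 3.1]{SST}. If $\sigma=0$, solving \eqref{eqopt} for $\pi$ gives the system of \cite[Theorem 4.1]{SST}.

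\begin{corollary}\label{simple}
In the model of \cite{SST}, assume (A), for instance $\ARA\ge k>0$.
\begin{enumerate}
\item[(i)] Let $\sigma^{-1}$ be bounded. Then the system has exactly one solution with $Y$ bounded. The strategy $\pi^*=G(X_-,Y_-,Z,\Psi,\eta,\mu,\sigma)$ belongs to $\HH^2$ and is the unique optimal strategy in this class.
\item[(ii)] Let $\sigma=0$ and $\eta\neq0$, and let $\varrho=1-\mu/(\eta\nu)$ lie between two positive constants, as in \cite[Section 4]{SST}. Then the system has exactly one solution with $Y$ bounded, and
\[
\pi^*\eta=(U')^{-1}\big(\varrho\,U'(P_-)\big)-P_--\Psi
\]
is bounded. If $1/\eta\in\HH^2$, then $\pi^*$ belongs to $\HH^2$ and is optimal in this class.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Proposition \ref{H2} and Theorem \ref{converse}. For (ii) take $L=\mathcal E((\varrho-1)\cdot n)$. Under $\Q$ the process $N$ has intensity $\varrho\nu$, and $dR=\eta\,(dN-\varrho\nu\,dt)$. So (M) holds with $\kappa=T\nu\,\|\varrho\log\varrho-\varrho+1\|_\infty$. Since $L_T\in L^2(\PP)$, we have $\HH^2\subset\Pi$ as before. The formula for $\pi^*\eta$ is \eqref{eqopt}, and (A) gives $|\Psi+\pi^*\eta|\le(\log c+|\log\varrho|)/k$. Theorem \ref{converse} gives the remaining assertions.
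\end{proof}

\begin{remark}
The integrability hypotheses of \cite[Theorem 3.1]{SST} can fail in the setting of Corollary \ref{simple}. The utility $U(r)=1-\exp(e^{-r})$ has $\ARA(r)=1+e^{-r}$. For $R=W$ and $H=0$ the optimal strategy is $\pi^*=0$. Its perturbation by any constant $\epsilon>0$ has $\E|U(x+\epsilon W_T)|=\infty$.
\end{remark}

\section{Sharpness of the assumptions}

We show that the conclusion of Theorem \ref{existence} characterizes (A). It is enough to test it with $H=0$ in the L\'evy markets
\begin{equation}\label{levy}
dR_t=-dt+dW_t+\int_1^\infty u\,n(dt,du),\qquad\int_1^\infty u^2\,\nu(du)<\infty,
\end{equation}
where $d=d_0=1$ and $\nu=0$ is allowed. All of them satisfy (M) with $L=\mathcal E(W)$ and $\kappa=T/2$.

\begin{theorem}\label{necessity}
For a utility $U$ the following are equivalent.
\begin{enumerate}
\item[(i)] Condition (A) holds.
\item[(ii)] For all $\kappa$ and $h$ there is $C$ such that \eqref{X}--\eqref{max} has a solution with $|Y|\le C$ in every market satisfying (M) with constant $\kappa$, for every $|H|\le h$ and every $x\in\R$.
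\item[(iii)] There is $C$ such that \eqref{X}--\eqref{max} has a solution with $|Y|\le C$ in every market \eqref{levy}, for $H=0$ and every $x\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{existence} shows that (i) implies (ii), and (iii) is a special case of (ii). Assume (iii).

\smallskip
\emph{Step 1: condition (B) holds.} Take $\nu=0$ and a solution with $|Y|\le C$. Here $\Phi$ is quadratic in $p$, and \eqref{max} reads $\beta=\alpha$. By Proposition \ref{ito}, $\alpha=\alpha_0\mathcal E(W)$. In particular $U'$ maps $\R$ onto $(0,\infty)$.

Let $g(l)=-(U')^{-1}(e^l)$, an increasing function on $\R$. Under $\Q$, the process $l_t=\log\alpha_t$ is a Brownian motion with drift $1/2$, and $g(l_t)+Y_t=-X_t$ is a continuous local martingale. Fix an integer $j$. Let $(\mathsf T_s)$ be the semigroup of Brownian motion with drift $1/2$, stopped at $j\pm1$.

On $\{|l_{T/2}-j|<1\}$ we apply optional stopping between $T/2$ and the next exit of $l$ from $(j-1,j+1)$, capped at $T$. The process $X$ is bounded on this interval. Since $l_{T/2}$ has a positive density, we obtain $|\mathsf T_{T/2}g-g|\le2C$ almost everywhere on $(j-1,j+1)$, and everywhere on it by continuity. This difference vanishes at $j\pm1$. A telescoping sum gives
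\[
|\mathsf T_{iT/2}\,g(j)-g(j)|\le2C\sum_{i'\ge0}\mathsf T_{i'T/2}\one_{(j-1,j+1)}(j),\qquad i\in\mathbb N .
\]
The right side is finite and independent of $j$. Started at $j$, the motion exits at $j+1$ with probability $e/(1+e)$. Letting $i\to\infty$, we see that the numbers $\delta_j=g(j+1)-g(j)>0$ satisfy
\[
\sup_{j\in\mathbb Z}\,|e\,\delta_j-\delta_{j-1}|<\infty .
\]
Iterating in both directions gives $\delta_j=O(1)$ and $\delta_{-j}=O(e^j)$ for $j\ge0$.

Put $r_j=-g(j)$, so that $U'(r_j)=e^j$ and $r_j-r_{j+1}=\delta_j$. Let $j\ge0$. For $r\in[r_{-j},r_{-j-1}]$ we have $rU'(r)\le r_{-j-1}^+e^{-j}=O(1)$. For $r\in[r_{j+1},r_j]$ we have $U'(r)\ge e^j$ and
\[
U(r_0)-U(r)\le\sum_{i=0}^je^{i+1}\delta_i=O(e^j).
\]
These two estimates give (B).

\smallskip
\emph{Step 2: markets in which jumps limit short sales.} Choose $\bar r<0$ with $U^-(\bar r)\ge2c_0$. By (B), $U'\ge U^-/(2c_0)$ on $(-\infty,\bar r]$. Hence
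\begin{equation}\label{growth}
U^-(r-y)\ge e^{y/(2c_0)}\,U^-(r),\qquad r\le\bar r,\ y\ge0 .
\end{equation}
For $m\ge1$ and $\epsilon>0$, consider \eqref{levy} with
\[
\nu(du)=\epsilon\,\one_{\{u>1+|\bar r|\}}\,\frac{du}{u^2\,U^-(-2mu)} .
\]
By \eqref{growth}, this measure has all moments, and $J(a,p)=\infty$ for every $a$ when $p<-2m$. So $\CC_t\subset[-2m,\infty)$. On the other hand $J(0,-2m)<\infty$. By \eqref{shrink}, $J(a,-m)$ is finite for every $a$, and it is proportional to $\epsilon$.

Let $X^x$, $\pi^x$ and $\alpha^x$ belong to the solution with initial capital $x$. By Proposition \ref{pointwise}, $\pi^x\ge-2m$, so $X^x_t-2mt$ has nonpositive drift. Its negative part is of class (D), by Theorem \ref{converse}(i) and \eqref{Bineq} with $w=0$. By Lemma \ref{drift}(ii) it is a supermartingale. Jensen's inequality gives
\[
\mathcal V(x):=\E[U(X^x_T)]\le U(x+2mT).
\]
Also $\mathcal V(x)>-\infty$, since $U^-(X_T^x)\le c_0(1+\alpha_T^x)$.

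By \eqref{supergradient}, $\mathcal V(x')\le\mathcal V(x)+\alpha_0^x(x'-x)$ for all $x,x'$. Thus $\mathcal V$ is concave, with supergradient $\alpha_0^x\ge U'(x+C)$ at $x$. For $b>x$ it follows that $\mathcal V(b)-\mathcal V(x)\ge U(b+C)-U(x+C)$, and so
\[
\mathcal V(x)\le U(x+C)+U(b+2mT)-U(b+C).
\]
By (B), $U'(+\infty)=0$. Letting $b\to\infty$ gives
\begin{equation}\label{Vbound}
\mathcal V(x)\le U(x+C),
\end{equation}
whatever $m$ and $\epsilon$ are.

\smallskip
\emph{Step 3: letting the jumps disappear.} Let $\tau=T\wedge\inf\{t:|t-W_t|\ge1\}$ and $\zeta=\tau-W_\tau$. Then $|\zeta|\le1$ and $\E[\zeta]=\E[\tau]>0$. Let $\rho$ be the first jump time of $N$, with $\rho=\infty$ if there is no jump, and put $X'_t=x-mR_{t\wedge\tau\wedge\rho}$. On $\{\rho>T\}$ we have $X'_T\ge x+m\zeta$. Moreover
\[
\sup_tU^-(X'_t)\le U^-(x-m)+\int_0^T\!\!\int_1^\infty U^-(x-m-mu)\,N(dt,du),
\]
and the last term has expectation $TJ(x-m,-m)$. So Theorem \ref{converse}(ii) applies to $X'$. Together with \eqref{Vbound} it gives
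\[
\PP(\rho>T)\,\E[U(x+m\zeta)]-\PP(\rho\le T)\,U^-(x-m)-TJ(x-m,-m)\le U(x+C).
\]
Letting $\epsilon\downarrow0$, we obtain $\E[U(x+m\zeta)]\le U(x+C)$ for all $x\in\R$ and $m\ge1$.

Fix $m$ with $m\,\E[\zeta]>C$. By concavity,
\begin{align*}
0&\ge\E\big[U'(x+m\zeta)(m\zeta-C)\big]\\
&\ge U'(x+m)\,\E[(m\zeta-C)^+]-U'(x-m)\,\E[(m\zeta-C)^-].
\end{align*}
Since $\E[(m\zeta-C)^+]>\E[(m\zeta-C)^-]$, we conclude that $\sup_xU'(x+m)/U'(x-m)<1$. This is \eqref{avg} with $\ell=2m$, so (A) holds.
\end{proof}

\begin{remark}
The market with $\nu=0$ is not enough in (iii). Let $(U')^{-1}(y)=1/y-\log y$. Then $U'(r)\sim1/r$ at $+\infty$, so (A) fails. Yet for $\nu=0$ and every $x$, a suitable $\alpha_0$ gives the solution
\[
\alpha=\alpha_0\mathcal E(W),\qquad Y_t=(T-t)/2,\qquad X=1/\alpha-\log\alpha-Y,\qquad\pi=-1-1/\alpha .
\]
Thus (A) is necessary for the uniform statement, but not for solvability in each single market.
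\end{remark}

\begin{remark}
For $U(r)=-e^{-\delta r}$ and bounded $\eta$, condition (M) is necessary for the existence of a bounded solution. Indeed, $\alpha$ is a martingale by Theorem \ref{converse}, and $\Lambda=0$ by Remark \ref{merton}. Since $R$ is locally bounded, $\alpha R$ is special, hence a local martingale by Lemma \ref{drift}(i). So $L=\alpha/\alpha_0$ defines an equivalent local martingale measure $\Q$. By the proof of Theorem \ref{converse}(i), $X$ is a $\Q$-submartingale. Therefore
\[
\E^\Q_\tau[\log(L_T/L_\tau)]=-\delta\,\E^\Q_\tau[P_T-P_\tau]\le2\delta\|Y\|_\infty .
\]
\end{remark}

\section{Appendix}

The following lemma is a version of known facts on $\sigma$-localization; see \cite{K}. Recall that a semimartingale is special if and only if the running supremum of the size of its jumps is locally integrable. This holds in particular for semimartingales of class (D).

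\begin{lemma}\label{drift}
Let $\Theta$ be a semimartingale, $a$ a predictable process and $r$ a predictable function on $\Omega\times[0,T]\times E$. Suppose that there are predictable sets $\Gamma_m\uparrow\Omega\times[0,T]$ such that each process
\[
\one_{\Gamma_m}\cdot\Theta-\int_0^\cdot\one_{\Gamma_m}a\,dt-(\one_{\Gamma_m}r)*N
\]
is a local martingale, the last two integrals being absolutely convergent. We call $b=a+\int_Er\,d\nu$ the drift of $\Theta$.
\begin{enumerate}
\item[(i)] If $\Theta$ is special, then $\int_E|r|\,d\nu<\infty$ a.e., $\int_0^T|b|\,dt<\infty$ a.s., and $\Theta-\int b\,dt$ is a local martingale.
\item[(ii)] If $\int_E|r|\,d\nu<\infty$ and $b\le0$ a.e., and $\Theta^-$ is of class (D), then $\Theta$ is special and is a supermartingale.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The finite variation process $(\one_{\Gamma_m}r)*N$ is special, so it has locally integrable variation. Hence $\int_0^T\int_E\one_{\Gamma_m}|r|\,d\nu\,dt<\infty$. Let $A$ be the predictable finite variation part of $\Theta$. By uniqueness of the canonical decomposition, $\one_{\Gamma_m}\cdot A=\int\one_{\Gamma_m}b\,dt$. Letting $m\to\infty$ proves (i).

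(ii) We may set $a=r=0$ on the predictable null set where $\int_E|r|\,d\nu=\infty$, and replace $\Gamma_m$ by $\Gamma_m\cap\{\int_E|r|\,d\nu\le m\}$. Then $\one_{\Gamma_m}\cdot\Theta-\int\one_{\Gamma_m}b\,dt$ is a local martingale.

Let $D=\sum_{s\le\cdot}\Delta\Theta_s\one_{\{\Delta\Theta_s>1\}}$. Since $(\Delta\Theta)^-\le|\Theta_-|+\Theta^-$ and $\Theta^-$ is of class (D), the semimartingale $\Theta-D$ is special. Let $A$ be its predictable finite variation part. The increasing process $\one_{\Gamma_m}\cdot D$ is then special, with compensator
\[
\int\one_{\Gamma_m}b\,dt-\one_{\Gamma_m}\cdot A\le\operatorname{Var}(A).
\]
By monotone convergence $D$ is locally integrable, so $\Theta$ is special. By (i) it is a local supermartingale. Since $\Theta^-$ is of class (D), Fatou's lemma shows that it is a supermartingale.
\end{proof}

\end{document}
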